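# On-line Ensemble Teacher Learning beyond Gaussian Inputs: The High-Dimensional Perceptron Rule Fits a Probit Model on Whitened Symmetric Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ensemble teacher learning, each example is labeled by one of many imperfect teachers. For Gaussian inputs, the perceptron rule leaves the student exactly as accurate as a teacher, and Hara and Miyoshi found numerically that a margin lets it do better. We solve this model in the thermodynamic limit without assuming Gaussian inputs or Gaussian inner potentials. We assume that the inputs are whitened and have concentrated quadratic forms. The labels must be uniformly non-separable, and are otherwise arbitrary. For every finite margin, a randomly initialized student is a deterministic vector plus a self-generated noise, and the two obey closed differential equations. If the projections of the input are also unimodal about zero, as for symmetric log-concave inputs, there is a unique steady state, which describes the student for arbitrarily long times. At zero margin this state is a probit model fitted to the labels by the method of moments. Consequently, the student of a large isotropic ensemble becomes statistically one more ensemble teacher, and its time average converges in direction to the true teacher. No other margin has this property. For every positive margin, and for the Hebbian rule, there are inputs satisfying the same assumptions on which the time-averaged student has generalization error arbitrarily close to one.

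**Keywords:** ensemble teacher learning, perceptron learning rule, margin, non-Gaussian inputs, steady state, probit model

## 1. Introduction

Miyoshi and Okada [1] asked whether a student can approach a true teacher that it never observes, by learning from imperfect ensemble teachers. Utsumi, Miyoshi and Okada [2] analyzed nonlinear perceptrons in this setting. The Hebbian student surpasses its teachers, whereas the perceptron student finally has exactly their overlap with the true teacher. Hara and Miyoshi [3] sought the reason. They attributed it to the examples that the perceptron rule ignores. Solving the order parameter equations numerically, they found that a margin [4] restores the benefit of the ensemble.

These studies rely on the inner potentials of the student and teachers being jointly Gaussian. Self-averaging and the resulting differential equations have since been made rigorous [5, 6]. The theory has been extended to correlated Gaussian inputs [7], to generative models obeying a Gaussian equivalence [8], and to mixtures of product measures with delocalized teachers [9]. These extensions retain the Gaussian form of the equations. They do not describe a teacher whose inner potential is far from Gaussian.

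For general non-separable data, less is known about the perceptron rule. Its weights stay bounded on a finite sample [10], and hence its time-averaged predictions match certain moments of the labels [11]. A similar identity underlies the averaging of predictions in constant-step stochastic gradient descent [12]. Averaging the weights is common in practice [13], and ensembles of students have been analyzed for Gaussian inputs [14]. To our knowledge, neither the steady state nor its mean has been identified for a general class of non-Gaussian inputs.

In this paper, we first derive closed equations for whitened inputs with concentrated quadratic forms and arbitrary uniformly non-separable labels (Theorem 1). The view that gradient noise smooths the loss appears in ref. 15. Here the smoothing is shown to be exactly Gaussian, with a width that obeys its own equation. Next, under a unimodality condition, we prove that there is a unique steady state and that it holds at all large times (Theorem 2). Finally, we apply the theory to a large isotropic ensemble. Under the same conditions, the perceptron student ties with its teachers because it fits their scatter as well as their center, and time averaging removes the scatter (Theorem 3). A positive margin reduces the scatter for Gaussian inputs, but for other inputs it can displace the center (Theorem 4).

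## 2. Model

The student $J\in\mathbb R^N$ outputs $\operatorname{sgn}(J\cdot x)$. The examples $(x_m,y_m)$ are independent copies of $(x,y)\in\mathbb R^N\times\{\pm1\}$. The perceptron rule with margin $\kappa$ is

$$J_{m+1}=J_m+\frac1N f(J_m\cdot x_m,y_m)\,x_m,\qquad f(u,y)=y\,\mathbf 1\{yu\le\kappa\}.\tag{1}$$

We scale so that $|x|\approx\sqrt N$ and $|J|=O(1)$. A learning step size $\eta$ is absorbed by dividing $J$ and $\kappa$ by $\eta$. The perceptron rule is $\kappa=0$, and the Hebbian rule is $\kappa=\infty$. Unless stated otherwise, $\kappa\ge0$ is finite and fixed. The time-averaged student is $\bar J_n=n^{-1}\sum_{m<n}J_m$.

We write $\langle\cdot\rangle$ for the average over a fresh example and an independent standard normal variable $Z$. We write $E$ for the average over training. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_0=\varphi(0)=0.3989\ldots$.

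The law of $(x,y)$ may depend on $N$. Limits and $o(1)$ terms refer to $N\to\infty$, in probability where appropriate. A statement proved for every sequence of deterministic parameters holds uniformly in those parameters, since one may choose a worst sequence. Positive constants $C,c$ do not depend on $N$.

### 2.1 Assumptions

**(H1) Concentration.** $\langle xx^T\rangle=I$, and
$$\delta:=\sup_{\|\Omega\|\le1}\frac1N\big\langle|x^T\Omega x-\operatorname{tr}\Omega|\big\rangle\to0,$$
where $\|\cdot\|$ is the operator norm.

**(H2) Non-separability.** For a fixed $\gamma\in(0,1]$, we have $\langle(-y\,v\cdot x)_+\rangle\ge\gamma$ for all unit vectors $v$.

**(H3) Unimodality or high noise.** For every $v$, the law of $|v\cdot x|$ is a mixture of uniform laws on intervals $[0,\ell]$, $\ell\ge0$. Alternatively, the Bayes error of $y$ given $x$ is at least $1/3$.

Condition (H1) is of the kind used for the Marchenko–Pastur law [16]. It holds for independent standardized coordinates with bounded fourth moments. It holds for all centered, whitened log-concave laws, because their Poincaré constant is $O(\log N)$ [17]. It is preserved when $o(N)$ arbitrary coordinates are adjoined, provided the whole vector is white.

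Symmetric log-concave laws satisfy (H3). When they are whitened, their unit projections have density at most one. Thus (H2) holds for them, with $\gamma=\nu^2/4$, whenever every perceptron has error at least $\nu$ on the labels.

Whiteness, the Cauchy–Schwarz inequality and (H2) give, for every function $g$ and vector $v$,

$$|\langle gx\rangle|\le\langle|g|^2\rangle^{1/2},\qquad \langle\mathbf 1\{y\,v\cdot x\le0\}\rangle\ge\gamma^2.\tag{2}$$

### 2.2 Ensemble teachers

The true teacher is a unit vector $A$. Each label is the output of one of $B_1,\dots,B_K$, selected at random. Let $p(x)$ be the fraction of these teachers answering $+1$. The generalization error $\epsilon_g(J)$ is the probability that the outputs of $J$ and $A$ differ.

Fix $0<R_B<1$. We call the ensemble *rich* if

$$\langle|p(x)-\Phi(c_BA\cdot x)|\rangle\to0,\qquad c_B=\frac{R_B}{\sqrt{1-R_B^2}}.\tag{3}$$

The basic example is the isotropic ensemble

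$$B_k=R_BA+\sqrt{1-R_B^2}\;G_k/\sqrt N,\tag{4}$$

with independent standard Gaussian vectors $G_k$ and $K\to\infty$ arbitrarily slowly. Here $p(x)$ has mean $\Phi(c_B\sqrt N A\cdot x/|x|)$ and variance at most $1/(4K)$. Under (H1), eq. (3) therefore holds in probability over the teachers.

For a rich ensemble, (H2) holds for large $N$ if $\langle|v\cdot x|\rangle\ge\gamma_0>0$ for all unit $v$. Indeed, restricting to $|A\cdot x|\le L$ bounds the average in (H2) below by $\Phi(-c_BL)(\gamma_0-1/L)-o(1)$. In particular, whitened symmetric log-concave inputs with a rich ensemble satisfy all three assumptions.

## 3. Theory of On-line Learning with Non-Gaussian Inputs

In this section, the labels need not come from an ensemble. Finitely many overlaps no longer determine the learning behavior. We use instead a vector $w$ and a noise amplitude $s>0$. Put

$$a=\frac{\kappa-y\,w\cdot x}{s},\qquad b(w,s)=\langle\Phi(a)yx\rangle,\qquad P(w,s)=\langle\Phi(a)\rangle,\qquad \psi(w,s)=\langle\varphi(a)\rangle.$$

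With $U=w\cdot x+sZ$, these equal $b=\langle f(U,y)x\rangle$, $P=\langle f(U,y)^2\rangle$ and $\psi=-\langle f(U,y)Z\rangle$. In the time $t=m/N$, the equations are

$$\frac{dw}{dt}=b(w,s),\qquad \frac{ds}{dt}=\frac{P(w,s)}{2s}-\psi(w,s).\tag{5}$$

By eq. (2), the right sides are Lipschitz, uniformly in $N$, wherever $|w|$, $s$ and $1/s$ are bounded. Moreover $|b|\le1$ and $\gamma^2/2\le P\le1$, so $s$ increases whenever $s\le\gamma^2/2$. Solutions therefore exist for all $t\ge0$.

### 3.1 Learning dynamics

**Definition.** A sequence of random vectors $\zeta\in\mathbb R^N$ is a *noise vector* if the following hold for all bounded deterministic sequences of complex functions $g(x,y)$, real numbers $\lambda$ and vectors $v$:

$$\begin{aligned}
&|\zeta|\to1,\qquad v\cdot\zeta\to0,\qquad \langle ge^{i\lambda\zeta\cdot x}\rangle-e^{-\lambda^2/2}\langle g\rangle\to0,\\
&\big|\langle ge^{i\lambda\zeta\cdot x}x\rangle-e^{-\lambda^2/2}\big(\langle gx\rangle+i\lambda\langle g\rangle\zeta\big)\big|\to0.
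\end{aligned}\tag{6}$$

The first line says that $\zeta\cdot x$ acts as a standard normal variable independent of every prescribed feature of the example. The second line gives its effect on the update vector. By eq. (2), all these expressions are Lipschitz in $\zeta$, so the definition is unaffected by $o(1)$ perturbations.

**Theorem 1.** *Assume (H1) and (H2). Let $J_0=w_0+s_0G/\sqrt N$, where $w_0$ is deterministic and bounded, $s_0>0$ is fixed, and $G$ is an independent standard Gaussian vector. Let $(w(t),s(t))$ solve eq. (5) from $(w_0,s_0)$. For every fixed $T$ and every sequence $m\le TN$,*
$$\frac{J_m-w(m/N)}{s(m/N)}$$
*is a noise vector.*

In particular, the overlap of the student with any fixed teacher is read from $w$, and its squared length is $|w|^2+s^2+o(1)$.

Define the exact drift, update probability and fluctuation by
$$\beta(J)=\langle f(J\cdot x,y)x\rangle,\qquad \pi(J)=\langle f(J\cdot x,y)^2\rangle,\qquad d_m=J_{m+1}-J_m-\beta(J_m)/N.$$
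Write $\pi_m=\pi(J_m)\in[\gamma^2,1]$. We use two lemmas, proved in Appendix A.

**Lemma 1.** *Assume (H1). Let $J_0$ be a function of $G$, and let $n=O(N)$. Let $\sigma_j$ be uniformly bounded numbers determined by $G$ and the first $j$ examples. Put*
$$M=s_0G/\sqrt N+\sum_{j<n}\sigma_jd_j,\qquad Q=s_0^2+\frac1N\sum_{j<n}\sigma_j^2\pi_j .$$
*Then $M/\sqrt Q$ is a noise vector.*

**Lemma 2.** *Let the inputs be whitened, and let $\zeta$ be a noise vector. Let $(w,s)$ be a random point of a deterministic subset of $\{|w|\le L,\ 1/L\le s\le L\}$ whose covering number at each radius is bounded in $N$. For every $\tau\in(0,1)$ and every random $J$,*
$$|\beta(J)-b(w,s)+\psi(w,s)\zeta|+|\pi(J)-P(w,s)|\le C\Big(\sqrt\tau+\frac{|J-w-s\zeta|}{\tau}\Big)+o(1),$$
*where $C$ depends only on $L$ and $\kappa$.*

**Proof of Theorem 1.** For later use, we allow $J_0=w_0+s_0G/\sqrt N+e_0$, where $e_0$ is either $0$ or $-s_0G/\sqrt N$.

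*Step 1: decomposition.* We build the noise from the actual fluctuations of the student. Set $\xi_0=s_0G/\sqrt N$ and $\alpha_m=1-\psi(w_m,s_m)/(Ns_m)$, and define

$$w_{m+1}=w_m+\frac{b(w_m,s_m)}N,\qquad \xi_{m+1}=\alpha_m\xi_m+d_m,\qquad s_{m+1}^2=\alpha_m^2s_m^2+\frac{\pi_m}N.\tag{7}$$

Since $2\psi<1$, we have $s_{m+1}^2\ge s_m^2+(\gamma^2-s_m)/N$. For large $N$ and $m\le TN$, it follows that

$$\min(s_0,\gamma^2)\le s_m\le\sqrt{s_0^2+T},\qquad\text{and}\qquad s_m\ge\gamma^2/2\ \text{ if }m\ge N.\tag{8}$$

Lemma 1 with $\sigma_j=\prod_{i\le j}\alpha_i^{-1}$ shows that $\zeta_m=\xi_m/s_m$ is a noise vector.

The vector $w_m$ is random only through the scalar path $(s_j)_{j<m}$. By Gronwall's inequality, it is a Lipschitz function of that path in the supremum norm. The path is bounded and has increments $O(1/N)$. By the Arzelà–Ascoli theorem, the possible values of $(w_m,s_m)$ have bounded covering numbers. Hence Lemma 2 applies.

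*Step 2: the remainder.* Put $e_m=J_m-w_m-\xi_m$. The fluctuation $d_m$ cancels, and

$$e_{m+1}=e_m+\frac{\beta(J_m)-\beta(J_m-e_m)}N+\frac{\varepsilon_m}N,$$

where $\varepsilon_m=\beta(w_m+\xi_m)-b(w_m,s_m)+\psi(w_m,s_m)\zeta_m$. Lemma 2, with $\tau$ arbitrarily small, gives $|\varepsilon_m|\to0$. Since $E|\varepsilon_m|^2$ is bounded, $\max_mE|\varepsilon_m|\to0$.

The function $f(\cdot,y)$ is nonincreasing, so $e_m\cdot[\beta(J_m)-\beta(J_m-e_m)]\le0$. The vector in brackets has norm at most one. Therefore
$$|e_{m+1}|\le(|e_m|^2+N^{-2})^{1/2}+|\varepsilon_m|/N,$$
and induction gives

$$\max_{m\le TN}|e_m|\le(|e_0|^2+T/N)^{1/2}+\frac1N\sum_{m<TN}|\varepsilon_m|=|e_0|+o(1).\tag{9}$$

*Step 3: closure.* In the variables $(w,s^2)$, eq. (7) is the Euler scheme for eq. (5), apart from an error per step of $[\pi_m-P(w_m,s_m)]/N+O(N^{-2})$. If $e_0=0$, eq. (9) and Lemma 2 give $\max_mE|\pi_m-P(w_m,s_m)|\to0$. By Gronwall's inequality, $(w_m,s_m)-(w(m/N),s(m/N))\to0$. Since $J_m=w_m+s_m\zeta_m+e_m$, the theorem follows. ∎

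### 3.2 Steady state

Without the term $P/2s$, eq. (5) would be the gradient flow of the convex function $\langle(\kappa-yU)_+\rangle$. That term couples the noise level to the student's own update rate. We control it by the following inequalities, proved in Appendix B.

**Lemma 3.** *Let $\bar\varphi(a)=\varphi((|a|-4/3)_+)$. Under (H3), for all $w$ and all $s>0$,*
$$P\ge2\varphi_0\psi,\qquad \langle\bar\varphi(a)\rangle\le\psi+\tfrac43P.$$

Write $X=(w,s)$, and let $F(X)$ be the right side of eq. (5).

**Lemma 4.** *Assume (H2) and (H3). Equation (5) has a unique equilibrium $X_*=(w_*,s_*)$. It satisfies $s_*\ge\varphi_0$ and $|X_*|\le L_0:=(4\kappa+2)/\gamma^2$. Let $L>L_0$ and $\mathcal K=\{|X|\le L,\ s\ge3/8\}$. Every solution with $|X(0)|\le L$ enters $\mathcal K$ within a bounded time and remains there. On $\mathcal K$,*

$$(X-X_*)\cdot F(X)\le-c|X-X_*|^2,\qquad\text{and hence}\qquad|X-X_*|\le|F(X)|/c.\tag{10}$$

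*The entrance time and $c$ depend only on $\kappa,\gamma,L$.*

**Proof.** *Step 1: an invariant set.* Jensen's inequality and eq. (2) give
$$\langle(-yU)_+\rangle\ge\max(\gamma|w|,\ \gamma^2\varphi_0s)\ge\gamma^2|X|/4.$$
Thus
$$X\cdot F(X)=\langle Uf(U,y)\rangle+P/2\le\kappa+\tfrac12-\gamma^2|X|/4.$$
By Lemma 3, $ds/dt\ge\frac P2(1/s-1/\varphi_0)$. Since $3/8<\varphi_0$ and $P\ge\gamma^2/2$, these inequalities prove entrance, invariance, and the bounds on any equilibrium. The set $\mathcal K$ is compact and convex, so Brouwer's theorem supplies an equilibrium $X_*$. Stars denote values there. In particular, $P_*=2s_*\psi_*$.

*Step 2: control of the noise amplitude.* For a given example, let $\mathcal I$ be the interval between $a$ and $a_*$. Put
$$\Delta=\int_{\mathcal I}\varphi(z)\,dz,\qquad D=\int_{\mathcal I}\big(s|z-a|+s_*|z-a_*|\big)\varphi(z)\,dz,\qquad \mu=\frac{|s-s_*|}{2s}.$$
Since $yU-\kappa=s(yZ-a)$, the updates at $U$ and $U_*$ differ exactly when $yZ\in\mathcal I$, up to endpoints. Hence
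$$\langle(U-U_*)(f(U,y)-f(U_*,y))\rangle=-\langle D\rangle,\qquad |P-P_*|\le\langle\Delta\rangle.$$
Writing $V=(X-X_*)\cdot F(X)$, we obtain

$$V=-\langle D\rangle+(s-s_*)\Big(\frac P{2s}-\frac{P_*}{2s_*}\Big)\le\langle\mu\Delta-D\rangle-4s\psi_*\mu^2.\tag{11}$$

If $\varphi\le h$ on $\mathcal I$, its first moment about either endpoint is at least $\Delta^2/(2h)$. Thus

$$D\ge(s+s_*)\Delta^2/(2h).\tag{12}$$

On $\mathcal K$ we have $\mu/s_*=\frac12|1/s-1/s_*|\le4/3$. The integrand of $\mu\Delta-D$ is therefore nonpositive where $|z-a_*|\ge4/3$. If $|a-a_*|>4/3$, moving $a$ toward $a_*$ until their distance is $4/3$ can only increase $\mu\Delta-D$. We may then use eq. (12) with $h=\bar\varphi(a_*)$. Maximizing over $\Delta$ gives
$$\mu\Delta-D\le\frac{\mu^2\bar\varphi(a_*)}{2(s+s_*)}.$$
By Lemma 3 and $s\ge3/8$,
$$\langle\bar\varphi(a_*)\rangle\le\psi_*\big(1+\tfrac83s_*\big)\le\tfrac83\psi_*(s+s_*).$$
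Equation (11) now yields $V\le(\frac43-4s)\psi_*\mu^2\le-\psi_*\mu^2/6$.

*Step 3: control of $w$.* Equation (12) with $h=\varphi_0$ gives $D\ge\Delta^2/2$. Thus eq. (11) also yields $V\le\mu^2-\langle\Delta^2\rangle/4$. Since $\psi_*\ge\gamma^2/(4L)$, a convex combination of our two bounds gives
$$V\le-c\big(\mu^2+\langle\Delta^2\rangle\big).$$

Let $v=w/s-w_*/s_*$, so that $|a-a_*|\ge|v\cdot x|-C\mu$. Choose a constant $L'$ such that $|a|,|a_*|\le L'$ with probability at least $1-\gamma^2/4$. By (H2) and Cauchy–Schwarz, this event contributes at least $\gamma|v|/2$ to $\langle|v\cdot x|\rangle$. On it, $\Delta\ge\varphi(L')|a-a_*|$. Hence $|v|\le C(\langle\Delta\rangle+\mu)$.

Finally, $|X-X_*|\le C(|v|+\mu)$. This proves eq. (10), which implies uniqueness. ∎

**Theorem 2.** *Assume (H1)–(H3). Let $J_0$ be independent of the examples, with $E|J_0|^2$ bounded. If $n/N\to\infty$, at any rate, then $(J_n-w_*)/s_*$ is a noise vector, and $|\bar J_n-w_*|\to0$.*

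**Proof.** *Step 1: the student stays bounded.* By (H2), $J\cdot\beta(J)\le\kappa-\gamma|J|$. With $E_m$ denoting conditional expectation given the past,

$$E_m|J_{m+1}|^2-|J_m|^2=\frac{2J_m\cdot\beta(J_m)}N+\frac{\langle f^2|x|^2\rangle}{N^2}\le\frac{2\kappa+1-2\gamma|J_m|}N.\tag{13}$$

By concavity, the drift of $l_m=(1+|J_m|^2)^{1/2}$ is always at most $C/N$. It is at most $-\gamma/(2N)$ when $l_m$ exceeds a suitable constant. The martingale part $S_m$ of $l_m$ has increments of variance at most $1/N$. Considering the last time at which $l_j$ is below that constant gives
$$l_m\le l_0+C+\max_{j\le m}\Big[S_m-S_j-\frac{\gamma(m-j)}{2N}\Big].$$
Apply Doob's inequality on the ranges $m-j\le N$ and $2^{k-1}N<m-j\le2^kN$. The maximum exceeds $L$ with probability at most
$$\frac C{L^2}+\sum_{k\ge1}\frac{C2^k}{(L+\gamma2^{k-2})^2}.$$
This tends to zero as $L\to\infty$, uniformly in $m$ and $N$.

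*Step 2: restarting.* Fix $L$ and $\epsilon>0$, and start from any deterministic $J_0$ with $|J_0|\le L$. Use the construction in the proof of Theorem 1, with $w_0=J_0$, a small $s_0<1$, and $e_0=-s_0G/\sqrt N$. Equation (9) gives $|e_m|\le s_0+o(1)$.

For $N\le m\le TN$, the bounds in eq. (8) can be taken independent of $s_0$. Lemma 2 with $\tau=s_0^{2/3}$ therefore gives
$$|\pi_m-P(w_m,s_m)|\le Cs_0^{1/3}+o(1),$$
with $C$ independent of $s_0$. By Gronwall's inequality, $(w_m,s_m)$ stays within $C_{L,T}\,s_0^{1/3}+o(1)$ of the solution of eq. (5) started at time $1$ from $(w_N,s_N)$.

By Lemma 4, we can choose an integer $T=T(L,\epsilon)$ such that this solution is within $\epsilon$ of $X_*$ at time $T$. We then choose $s_0$ small. This gives
$$|J_{TN}-w_*-s_*\zeta_{TN}|\le3\epsilon+o(1).$$
Thus $(J_{TN}-w_*)/s_*$ satisfies eq. (6) up to errors $C\epsilon+o(1)$, uniformly over $|J_0|\le L$.

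Apply this conditionally on $J_{n-TN}$, and use Step 1. Letting $\epsilon\to0$ and $L\to\infty$ proves the first assertion.

*Step 3: time averaging.* Let $m$ be uniform on $\{0,\dots,n-1\}$, and put $Y=\kappa-J_m\cdot\beta(J_m)\ge\gamma|J_m|$. The first assertion and Lemma 2 give $\pi_m-P_*\to0$ and $Y-\kappa-s_*\psi_*\to0$. Recall that $s_*\psi_*=P_*/2$.

Sum the equality in eq. (13), and use $\langle f^2|x|^2\rangle/N\le\pi_m+\delta$. This gives $EY\le\kappa+P_*/2+o(1)$. Since $Y\ge0$, it follows that $E|Y-\kappa-P_*/2|\to0$. For $L=(\kappa+1)/\gamma$, we obtain $E[|J_m|\mathbf 1\{|J_m|>L\}]\to0$.

It remains to average the bounded vectors $v_m=(J_m-w_*)\mathbf 1\{|J_m|\le L\}$. If $m'-m\ge\sqrt{nN}$, the first assertion, applied conditionally on $J_m$, gives $E[v_m\cdot v_{m'}]\to0$ uniformly. The closer pairs form a vanishing fraction of all pairs. Hence $E|n^{-1}\sum_{m<n}v_m|^2\to0$. ∎

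## 4. Results

Throughout this section, $J_0$ is as in Theorem 2, and $n/N\to\infty$.

### 4.1 The perceptron learning rule

For $\kappa=0$, the functions $b,P,\psi$ depend only on $\theta=w/s$. Moreover $y\Phi(-y\theta\cdot x)=\mathbf 1\{y=1\}-\Phi(\theta\cdot x)$. Theorem 2 and Lemma 2 thus give the following description, for arbitrary labels with $p(x)=\Pr(y=1\mid x)$.

**Corollary.** *Assume (H1)–(H3) and $\kappa=0$. There is a unique $\theta$ satisfying*

$$\langle\Phi(\theta\cdot x)\,x\rangle=\langle p(x)\,x\rangle.\tag{14}$$

*We have $J_n=s_*(\theta+\zeta)$ for a noise vector $\zeta$, and $\bar J_n=s_*\theta+o(1)$, where*
$$s_*=\frac{\langle\Phi(-y\theta\cdot x)\rangle}{2\langle\varphi(\theta\cdot x)\rangle}.$$
*The student's error on the labels is $\langle\Phi(-y\theta\cdot x)\rangle+o(1)$.*

Equation (14) fits the probit model $p(x)\approx\Phi(\theta\cdot x)$ by the method of moments. Equivalently, it minimizes the matching loss [18] for this link. The rule (1) contains no Gaussian function. The link is produced by the student's own fluctuations.

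**Theorem 3.** *Assume (H1)–(H3), $\kappa=0$, and a rich ensemble. Then, for a noise vector $\zeta$,*

$$\frac{J_n}{|J_n|}=R_BA+\sqrt{1-R_B^2}\,\zeta,\qquad \epsilon_g(J_n)-\frac1K\sum_k\epsilon_g(B_k)\to0,\qquad \Big|\frac{\bar J_n}{|\bar J_n|}-A\Big|\to0.\tag{15}$$

**Proof.** Let $X=(s\,c_BA,\ s)$, where $s=P/(2\psi)$ is evaluated at $\theta=c_BA$. Lemma 3 gives $s\ge\varphi_0$. Jensen's inequality gives $\psi\ge\varphi(c_B)$, so $s$ is bounded. The last component of $F(X)$ vanishes, and eqs. (2) and (3) give $|b|\to0$. By eq. (10), $|X-X_*|\to0$.

Thus $\theta=c_BA+o(1)$. Since $|\theta+\zeta|^2\to1+c_B^2$, the Corollary gives the first and third assertions.

Lemma 2, applied with the labels $\pm\operatorname{sgn}(A\cdot x)$, gives $\epsilon_g(J_n)=\langle\Phi(-c_B|A\cdot x|)\rangle+o(1)$. By eq. (3), the mean error of the teachers has the same expression. ∎

The first formula in eq. (15) has the form of eq. (4). This explains the equality of overlaps found in ref. 2, for rich ensembles, and shows that it does not depend on Gaussian inputs. The student reaches equilibrium when its own noise reproduces the disagreement among the teachers. Its center is then the true teacher.

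### 4.2 The effect of the margin

**Theorem 4.** *Fix $0<R_B<1$ and a margin $0<\kappa\le\infty$.*

*(a) If $\kappa<\infty$, the inputs are standard Gaussian, and the ensemble is rich, then $A\cdot J_n/|J_n|$ converges to a constant larger than $R_B$.*

*(b) For every $\epsilon>0$, there are input laws and true teachers with the following property. For every rich ensemble, (H1)–(H3) hold for large $N$, and*
$$\epsilon_g(\bar J_n)\ge1-\epsilon-o(1).$$
*On the same examples, zero margin gives $\epsilon_g(\bar J_n)\to0$.*

**Proof.** First let $\kappa<\infty$. Replacing $p(x)$ by $\Phi(c_BA\cdot x)$ changes $F$ by $o(1)$ on $\mathcal K$. By eq. (10), it changes $X_*$ by $o(1)$, so we make this replacement. Define the odd function
$$H_{k,r}(u)=\Phi(u)\Phi(k-ru)-\Phi(-u)\Phi(k+ru).$$
With $k=\kappa/s$, it is the mean of $f(U,y)$ at an input for which $c_BA\cdot x=u$ and $w\cdot x/s=ru$. For $u>0$ it is strictly decreasing in $r$.

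(a) The line $\mathbb RA$ is invariant, so $w_*=rs_*c_BA$, with $r$ and $s_*$ independent of $N$. The equilibrium condition is $\langle uH_{k,r}(u)\rangle=0$, where $u=c_BA\cdot x$. Strict log-concavity of $\Phi$ gives $H_{k,1}(u)>0$ for $k,u>0$. Hence $r>1$, and the overlap tends to $rc_B/(1+r^2c_B^2)^{1/2}>R_B$.

(b) *Step 1: the fitted slope depends on the input scale.* For $z>0$, let $r(k,z)$ be the unique root of
$$\int_0^zuH_{k,r}(u)\,du=0.$$
It is continuous in $k$. For $k>0$, it is not constant in $z$. Otherwise $H_{k,r}$ would vanish identically for some $r$. Its derivative at zero would give $r=2\Phi(k)e^{k^2/2}>1$. Then $\Phi(k-ru)/\Phi(-u)\to0$ as $u\to\infty$, so $H_{k,r}(u)<0$ for large $u$, a contradiction.

The equation $2s=\Phi(\kappa/s)/\varphi(\kappa/s)$ has a unique root $s^\circ$, because its right side decreases in $s$. Choose $z_1,z_2>0$ with $r(\kappa/s^\circ,z_1)\ne r(\kappa/s^\circ,z_2)$.

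*Step 2: a biased equilibrium.* We may take $\epsilon$ small. Let $x=(x',x'')$, where $x''$ is standard Gaussian in $\mathbb R^{N-3}$ and independent of $x'\in\mathbb R^3$. With probability $1-\epsilon$, let $x'=0$. With probability $\epsilon/3$ each, let $x'$ be uniform on the segment $[-\ell,\ell]$ of one of the three axes, where $\ell=3/\sqrt\epsilon$. Take $A\in\mathbb R^3$ with $A_i=z_i/(c_B\ell)$ for $i=1,2$, and fix $A_3>0$ by normalization.

These inputs are white and satisfy (H1). They are mixtures of symmetric log-concave laws, so they satisfy (H3). They satisfy (H2) by §2.2.

The subspace $\mathbb R^3$ is invariant, so $w_*\in\mathbb R^3$, and $X_*$ is independent of $N$. The equation $b=0$ separates over the axes and gives
$$w_{*i}=s_*c_BA_i\,r(\kappa/s_*,z_i),\qquad i=1,2.$$
Also $P_*=\Phi(\kappa/s_*)+O(\epsilon)$, $\psi_*=\varphi(\kappa/s_*)+O(\epsilon)$ and $s_*\ge\varphi_0$. Hence $s_*\to s^\circ$ as $\epsilon\to0$. For small $\epsilon$, the vectors $w_*$ and $A$ are therefore linearly independent. Fix such an $\epsilon$, and choose $v\in\mathbb R^3$ with $A\cdot v>0>w_*\cdot v$.

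*Step 3: turning bias into error.* Replace the atom at $x'=0$ by the uniform law on the segment from $-\tau v$ to $\tau v$. Restore whiteness by a linear map of $\mathbb R^3$, which tends to the identity as $\tau\to0$. Assumptions (H1)–(H3) hold with one $\gamma$ for all small $\tau$. The new field $F$, evaluated at the old equilibrium, tends to zero with $\tau$. By eq. (10), the new equilibrium tends to the old one.

For a small fixed $\tau$, the new $w_*\cdot x$ and $A\cdot x$ thus have strictly opposite signs with probability at least $1-\epsilon$. Their joint law does not depend on $N$, so Theorem 2 gives the lower bound. Since $A\cdot x\ne0$ almost surely, Theorem 3 gives $\epsilon_g(\bar J_n)\to0$ at zero margin.

For $\kappa=\infty$, a variance computation gives $(2N/n)\bar J_n-\langle yx\rangle\to0$. For the inputs of Step 2, the limit of $\langle yx_i\rangle/A_i$ is proportional to
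$$\frac1{z_i}\int_0^1u\,(2\Phi(z_iu)-1)\,du,$$
which is strictly decreasing in $z_i$. Choose any $z_1\ne z_2$, and repeat Step 3 with $\langle yx\rangle$ in place of $w_*$. ∎

Part (a) proves, for rich ensembles, the benefit of a margin observed in ref. 3. In part (b), the teachers are only slightly better than chance on most inputs, although their limiting majority vote is always correct. Placing much of the mass on examples with a small signal is in the spirit of the construction of Long and Servedio [19].

## 5. Conclusion

We derived closed equations for the perceptron rule with a margin, for whitened inputs with concentrated quadratic forms and uniformly non-separable labels. Under the additional condition (H3), we proved convergence to a unique steady state, which at zero margin is a probit fit. For a rich ensemble this fit is exact. The perceptron student then matches its teachers, while its time average finds the true teacher. Within this class of inputs, no positive margin guarantees the same.

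The results are limits as $N\to\infty$ and give no convergence rate in $N$. We have not treated unwhitened inputs. We have also not determined the long-time behavior without (H3). For example, binary inputs with accurate teachers are covered by Theorem 1 but not by Theorem 2.

## Appendix A: Proofs of Lemmas 1 and 2

### A.1 Consequences of (H1)

For real $g$ with $|g|\le1$, the matrix $\Omega=\langle gxx^T\rangle-\langle g\rangle I$ has norm at most $2$. Its Frobenius norm therefore satisfies

$$\|\langle gxx^T\rangle-\langle g\rangle I\|_F^2=\langle g\,(x^T\Omega x-\operatorname{tr}\Omega)\rangle\le2N\delta.\tag{A1}$$

For complex $g$, the bound doubles. Taking $\Omega=I$ in (H1) gives

$$\big\langle(1+|x|^2/N)\,\mathbf 1\{|x|^2>2N\}\big\rangle\le3\delta.\tag{A2}$$

Let $x,x'$ be independent inputs, and let brackets average over both. Put $\rho=x\cdot x'/N$, so that $\langle\rho^2\rangle=1/N$. With $\omega(u)=u^2\min(1,|u|)$, we claim that

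$$N\langle\omega(\rho)\rangle\to0.\tag{A3}$$

For a standard Gaussian vector $G$, let $g(x)=\cos(G\cdot x/\sqrt N)-e^{-|x|^2/2N}$. Then
$$\Gamma:=E_G[g(x)g(x')]=e^{-(|x|^2+|x'|^2)/2N}(\cosh\rho-1).$$
We have $0\le\Gamma\le\rho^2/2$. On the event $\mathcal A=\{|x|^2,|x'|^2\le2N\}$, we also have $\Gamma\ge e^{-2}\rho^2/2$. Since $|g|\le2$, eq. (A1) gives
$$N\langle\rho^2\Gamma\rangle=\frac1NE_G\|\langle gxx^T\rangle\|_F^2\le2\langle\Gamma\rangle+16\delta\to0.$$
Hence $N\langle\rho^4\mathbf 1_{\mathcal A}\rangle\to0$, and Cauchy–Schwarz gives $N\langle|\rho|^3\mathbf 1_{\mathcal A}\rangle\to0$. By eq. (A2), $N\langle\rho^2\mathbf 1_{\mathcal A^c}\rangle\le6\delta$. This proves eq. (A3).

### A.2 Proof of Lemma 1

We follow the exponential-martingale proof of the central limit theorem, treating the exponential as a function of the test input.

Write $s_0G/\sqrt N$ as a sum of $N$ independent Gaussian vectors of covariance $s_0^2I/N^2$. Place these before the terms $\sigma_jd_j$. Then $M=\sum_j\eta_j$ is a sum of $O(N)$ martingale differences, and $Q=\sum_jq_j/N$, where $q_j$ is $s_0^2$ or $\sigma_j^2\pi_j$. Let $M_j,Q_j$ be the partial sums over indices below $j$.

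The conditional covariance of $\eta_j$ is $\Sigma_j/N^2$, where $\Sigma_j$ is $s_0^2I$ or $\sigma_j^2(\langle f^2xx^T\rangle-\beta\beta^T)$. Thus $\|\Sigma_j\|\le C$ and $|\operatorname{tr}\Sigma_j/N-q_j|\le C(\delta+1/N)$. We have

$$\big\langle|x^T\Sigma_jx/N-q_j|\big\rangle\le C(\delta+1/N),\qquad \sum_jE\langle\omega(\eta_j\cdot x)\rangle\to0.\tag{A4}$$

The first bound follows from (H1). For the second, the Gaussian terms contribute at most $C\langle N^{-1}|x|^2\min(1,|x|/N)\rangle$, which vanishes by eq. (A2). For the other terms, use $|d_j\cdot x|\le(|x_j\cdot x|+|\beta\cdot x|)/N$ and eq. (A3).

Fix $\lambda$, and put $\mathcal E_j(x)=\exp(i\lambda M_j\cdot x+\lambda^2Q_j/2)$, which is bounded. Write
$$\mathcal E_{j+1}-\mathcal E_j=\mathcal E_j\,(i\lambda\eta_j\cdot x+r_j+r_j'),\qquad r_j=E_j[\mathcal E_{j+1}/\mathcal E_j]-1,$$
so that $E_jr_j'=0$. Taylor's formula gives
$$\begin{aligned}
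|r_j|&\le C\big(N^{-1}|x^T\Sigma_jx/N-q_j|+E_j\omega(\eta_j\cdot x)+N^{-2}\big),\\
|r_j|&\le CN^{-1}(1+|x|^2/N),\\
E_j|r_j'|^2&\le CE_j\big[\omega(\eta_j\cdot x)+N^{-2}(\eta_j\cdot x)^2\big].
\end{aligned}$$
We deduce that

$$\mathcal E_k=1+i\lambda\sum_{j<k}\mathcal E_j\,\eta_j\cdot x+\mathcal R_k,\qquad\max_kE\langle|\mathcal R_k|^2\rangle\to0.\tag{A5}$$

Indeed, $\sum_j\mathcal E_jr_j'$ vanishes in mean square, by orthogonality and eq. (A4). The sum $\sum_j\mathcal E_jr_j$ vanishes in mean and is bounded on $\{|x|^2\le2N\}$. On the complement, the identity in eq. (A5) gives $E|\mathcal R_k|^2\le C(1+|x|^2/N)$, and eq. (A2) applies.

Multiply eq. (A5) by $g$ and average. The martingale $\sum_j\eta_j\cdot\langle g\mathcal E_jx\rangle$ has variance $O(1/N)$. Hence

$$\max_kE|\langle g\mathcal E_k\rangle-\langle g\rangle|^2\to0.\tag{A6}$$

Next, multiply eq. (A5) by $gx$ and average:
$$\langle g\mathcal E_kx\rangle-\langle gx\rangle-i\lambda\langle g\rangle M_k=i\lambda\sum_{j<k}\big(\langle g\mathcal E_jxx^T\rangle-\langle g\rangle I\big)\eta_j+\langle g\mathcal R_kx\rangle.$$
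The last term vanishes by eq. (2). By eqs. (A1) and (A6), the mean square of the sum is at most
$$\frac C{N^2}\sum_jE\|\langle g\mathcal E_jxx^T\rangle-\langle g\rangle I\|_F^2\le C\Big(\delta+\max_jE|\langle g\mathcal E_j\rangle-\langle g\rangle|^2\Big)\to0.$$

The two quantities just shown to vanish are locally Lipschitz in $\lambda$, with constant $C(1+|M_k|)$. Since $E|M_k|^2\le C$, the convergence is uniform for bounded $\lambda$. As $Q\ge s_0^2$, we may replace $\lambda$ by $\lambda/\sqrt Q$. This proves the last two conditions of eq. (6) for $\zeta=M/\sqrt Q$.

Finally, $E(v\cdot M)^2=O(1/N)$ and $E(|M|^2-Q)\to0$. The case $g=1$ gives $1-e^{-\lambda^2/2}\le\lambda^2|\zeta|^2/2+o(1)$. Letting $\lambda\to0$ shows that $(Q-|M|^2)_+\to0$. This quantity is bounded, so $E\big||M|^2-Q\big|\to0$. Thus $|\zeta|\to1$. ∎

### A.3 Proof of Lemma 2

First let $(w,s)$ be deterministic. Put $u=(w+s\zeta)\cdot x$ and $U=w\cdot x+sZ$. For every trigonometric polynomial $h$,

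$$\langle h(yu)\rangle-\langle h(yU)\rangle\to0,\qquad \langle h(yu)yx\rangle-\langle h(yU)yx\rangle-\langle h(yU)yZ\rangle\zeta\to0.\tag{A7}$$

For $h(z)=e^{i\lambda z}$, this is eq. (6) with $g=\mathbf 1\{y=\pm1\}e^{\pm i\lambda w\cdot x}$ and frequency $\pm\lambda s$. The general case follows by linearity.

Let $h_0=\mathbf 1_{(-\infty,\kappa]}$. By the Weierstrass theorem, there are real trigonometric polynomials $h_\pm$, bounded by $2$, with the following properties for $|z|\le\tau^{-1/2}$:

- $h_-(z)\le h_0(z')\le h_+(z)$ whenever $|z'-z|\le\tau$;
- $h_+(z)-h_-(z)\le\tau$ whenever $|z-\kappa|\ge2\tau$.

The density of $yU$ is at most $\varphi_0/s$, so $\langle(h_+-h_-)^2(yU)\rangle\le C\tau$. By eq. (A7), the same bound holds at $yu$, up to $o(1)$. Chebyshev's inequality now gives
$$\begin{aligned}
\langle(h_0(yU)-h_+(yU))^2\rangle&\le C\tau,\\
\langle(h_0(yJ\cdot x)-h_+(yu))^2\rangle&\le C\big(\tau+|J-w-s\zeta|^2/\tau^2\big)+o(1).
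\end{aligned}$$
Combining these bounds with eq. (A7) for $h_+$, eq. (2) and Cauchy–Schwarz proves the claim. The $o(1)$ term does not depend on $J$.

For random $(w,s)$, apply this result at each of the boundedly many points of a $\tau^{3/2}$-net, and use the Lipschitz continuity of $b,P,\psi$. ∎

## Appendix B: Proof of Lemma 3

Suppose first that the Bayes error is at least $1/3$. Then $P\ge\langle\mathbf 1\{yU\le0\}\rangle\ge1/3$. Both inequalities follow from $2\varphi_0^2=1/\pi<1/3$ and $\varphi_0<4/9$.

In the unimodal case, put
$$\chi_1=\Phi-2\varphi_0\varphi,\qquad \chi_2=\varphi+\tfrac43\Phi-\bar\varphi.$$
We must show that $\langle\chi(a)\rangle\ge0$ for $\chi=\chi_1,\chi_2$. Both functions have the following two properties.

*(i) $\int_{-t}^0\chi\ge0$ for all $t\ge0$.* Both integrate to zero over $(-\infty,0]$, because the integrals of $\Phi$, $\varphi$ and $\bar\varphi$ there are $\varphi_0$, $\frac12$ and $\frac12+\frac43\varphi_0$. It suffices that each changes sign once on this half-line, from negative to positive.

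For $\chi_1$, this holds because $\Phi/\varphi$ is increasing. For $\chi_2$, consider the ratio $(\varphi+\frac43\Phi)/\bar\varphi$. It increases on $[-4/3,0]$, where $\bar\varphi$ is constant. For $z\le-4/3$, it equals $(1+\frac43\Phi(z)/\varphi(z))e^{4z/3+8/9}$, which also increases.

*(ii) If $z\le0$ and $z'\ge|z|$, then $\chi(z')\ge\max(0,\chi(z))$.* For $\chi_1$, use $\Phi(z')\ge\Phi(z)$, $\varphi(z')\le\varphi(z)$ and $\chi_1(z')\ge\frac12-\frac1\pi$.

For $\chi_2$, we have $\chi_2(z)\le\frac43\Phi(z)\le\frac23$. On $[0,\infty)$, the function $\varphi+\frac43\Phi$ first increases from $\varphi_0+\frac23$ and then decreases to the larger value $\frac43$. Hence $\chi_2(z')\ge\frac23$.

Now put $k=\kappa/s$ and $t=|w\cdot x|/s$, so that $a=k\pm t$. By (ii), whatever the label,
$$\chi(a)\ge\chi(k-t)\,\mathbf 1\{t>k\}.$$
By (i), the right side has nonnegative mean when $t$ is uniform on any interval $[0,\ell]$. By (H3), the law of $t$ is a mixture of such laws. ∎
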